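# How many block averages identify a huge sparse network?

Claude

*Autonomous unpublished manuscript*

**Summary** The block version of the Graphical LASSO estimates a huge Gaussian network from block averages, assuming that units in the same block are interchangeable. We drop this assumption and ask how many averages, over possibly overlapping blocks, determine the links between individual units. We consider $N\times N$ precision matrices with at most $d\ge3$ links per unit and eigenvalues in $[1,\kappa]$, where $d$ and $\kappa$ are fixed and known. Up to a logarithmic factor, the smallest number of linear aggregates that identifies all these networks is $N^\alpha$, where
$$\alpha=\max\Big\{\frac12,\ 1-\frac{2\ln(1/q)}{\ln(d-1)}\Big\},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
There is therefore a phase transition at $(d-1)q^4=1$, beyond which counting parameters gives the wrong answer. Averages over random two-block classifications attain the bound. An iterated Graphical LASSO estimates the network from them in polynomial time, at the minimax rate in the Frobenius norm. If the network does not depend on the classifications, this rate is attained with a number of averages of order $\sqrt{N\ln N}$, and this order cannot be reduced.

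**Keywords:** *Aggregation, Covariance sketching, Graphical LASSO, Graphical modelling, Identification, Spatial econometrics.*

## 1. INTRODUCTION

In a Gaussian graphical model, the links between units are the non-zero off-diagonal elements of the precision matrix (Lauritzen, 1996). The same matrix determines the spatial weights of a conditional autoregressive model. When it is sparse, it can be estimated by the Graphical LASSO (GLASSO); see Friedman et al. (2008) and Rothman et al. (2008). This requires a time series for every unit. Data on firms and households, however, are often released only as averages by region, sector or size class, and very large panels are often averaged to make computation feasible.

Moscone et al. (2017) propose applying the GLASSO to block averages. They assume that the covariance between two units depends only on their blocks, so that the object to be learned is a network of blocks. With a single classification some such assumption is unavoidable, because exchanging two units of the same block leaves every average unchanged. With several overlapping classifications this obstacle disappears. Moreover, $G$ averages have $G(G+1)/2$ second moments, while a network of bounded degree has $O(N)$ parameters. This suggests that about $\sqrt N$ averages might reveal the whole network, with no block-wise structure at all.

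In this paper, we determine when the suggestion is correct, for networks of bounded degree $d$ and bounded condition number $\kappa$. It is correct, up to a logarithmic factor, if and only if $(d-1)q^4\le1$. Otherwise, identification over the whole parameter space requires a larger power of $N$, which we find exactly. The obstruction is that a strongly connected unit can be independent of all the aggregates, however these are weighted. It disappears if the covariance matrix has bounded absolute row sums, as is commonly assumed in spatial econometrics, or if the classifications are drawn at random independently of the network. In all three settings, one polynomial-time procedure attains the optimal rate. The cost of replacing $N$ series by $G$ is to multiply the required number of periods by $(N/G)^2$.

The closest earlier results come from the literature on sketching. Dasarathy et al. (2015) recover a *covariance* matrix with boundedly many non-zero elements per row from the covariances of $O(\sqrt N\ln N)$ random sums. That problem is linear in the sparse unknown. Ours is not, and the inverse of a sparse precision matrix is generally dense.

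Vayer et al. (2023) consider sparse precision matrices. For bounded degree, they prove stable identification from the variances of $O(N\ln N)$ random linear combinations, so that they use more aggregates than units. Their guarantees concern a non-convex decoder that they regard as probably intractable, and they study a GLASSO-based iteration numerically. Our procedure is in the spirit of that iteration and of the projection method of Blumensath (2011).

The factor $(N/G)^2$ appears in Azizyan et al. (2018), who estimate covariance matrices by back-projection, with a new random projection in every period. Here the aggregates never change, so back-projection has a bias that does not vanish with time. Vinci et al. (2019) study the different problem in which only some pairs of units are observed together. We are not aware of an earlier result on the transition described above. The proofs use the decay bound of Demko et al. (1984) and the chaos inequality of Krahmer et al. (2014). Other borrowed tools are credited where they are used.

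Section 2 describes the model and gives the identification results. Section 3 presents the estimator and its properties, and Section 4 concludes. All proofs are in the Appendix.

We write $\|\mathbf X\|$, $\|\mathbf X\|_F$ and $\|\mathbf X\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute element of a matrix, and $\mathbf e_i$ for the $i$th unit vector. The letters $K$ and $c$ denote positive constants, which may change from line to line and depend only on quantities declared to be fixed. The notation $a\lesssim b$ means $a\le Kb$. All statements are for sufficiently large $N$.

## 2. BLOCK AVERAGES OF HUGE SPARSE NETWORKS

Let $\mathbf y_t=(y_{1t},\dots,y_{Nt})'$, $t=1,\dots,T$, be independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, and let $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$. Fix an integer $d\ge3$ and a number $\kappa>1$. The parameter space $\mathcal P$ consists of the symmetric matrices $\boldsymbol\Theta$ with at most $d$ non-zero off-diagonal elements in each row and with
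$$\mathbf I\preceq\boldsymbol\Theta\preceq\kappa\mathbf I.\tag{2.1}$$
The lower bound is a choice of scale. Define
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\eta=\frac{\ln(1/q)}{\ln(d-1)},\qquad\alpha=\max\{1/2,\,1-2\eta\}.\tag{2.2}$$

We observe only $\mathbf A\mathbf y_t$, where $\mathbf A$ is a known $G\times N$ matrix. A block average corresponds to a row with equal weights on a subset of the units. Our lower bounds allow arbitrary real weights, while our upper bounds use only block averages.

We say that $\mathbf A$ *identifies* $\mathcal P$ if $\boldsymbol\Theta\mapsto\mathbf A\boldsymbol\Theta^{-1}\mathbf A'$ is one-to-one on $\mathcal P$. Let $G_{\min}$ be the smallest number of rows of such a matrix.

**THEOREM 2.1. (HIDDEN UNIT)** *Let $\mathbf A$ be any $G\times N$ matrix with $G\le cN^{1-2\eta}$. There are $\boldsymbol\Theta\in\mathcal P$, a unit $i$ and a set $J$ of at least $N/3$ other units with the following properties.*

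*(a) Under $\boldsymbol\Theta$, $y_{it}$ is independent of $\mathbf A\mathbf y_t$, and $\theta_{ij}=0$ for all $j\in J$.*

*(b) For each $j\in J$, there is a matrix in $\mathcal P$ that gives $\mathbf A\mathbf y_t$ the same distribution and whose $(i,j)$th element equals $-q(1-q)^{-2}(d-1)^{-1/2}$.*

**THEOREM 2.2. (IDENTIFICATION)** *For fixed $d\ge3$ and $\kappa>1$,*
$$cN^\alpha\le G_{\min}\le KN^\alpha\ln^8N.\tag{2.3}$$
*The upper bound holds for a matrix all of whose rows are block averages.*

In Theorem 2.1, a link of fixed strength can be attached to any of $N/3$ units, or removed, without changing the distribution of the data. No length of panel can resolve this ambiguity. To illustrate Theorem 2.2, take $d=5$. Then $\alpha=1/2$ up to $\kappa\approx34$, while $\alpha\approx0.71$ at $\kappa=100$. In the latter case, identification can fail with about $N^{1.42}$ observed moments and only $O(N)$ parameters.

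The exponent arises as follows. The part of a column of $\boldsymbol\Sigma$ lying at network distance $h$ from its unit has Euclidean norm at most of order $q^h$, and regular trees attain this order. A tree reaches a fixed share of the population at distance about $\ln N/\ln(d-1)$, where the norm is $N^{-\eta}$. On the other hand, the contribution of a typical unit to $G$ aggregates can be cancelled by a vector of norm about $\sqrt{G/N}$ spread over other units. Distant units can therefore conceal it when $\sqrt{G/N}$ is smaller than $N^{-\eta}$. The upper bound in (2.3) shows that this mechanism and the parameter count together determine the exponent.

## 3. ITERATED GLASSO APPROACH

Consider $2G$ independent classifications, each of which assigns the units to two blocks by independent fair coin tosses. Code them as the rows of two $G\times N$ matrices $\mathbf B$ and $\mathbf C$ with elements $\pm1$. Block sizes are known, so the block averages, of which there are at most $4G$, determine $\mathbf B\mathbf y_t$ and $\mathbf C\mathbf y_t$. Put
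$$\mathbf H_1=\mathbf B'\mathbf B/G,\qquad\mathbf H_2=\mathbf C'\mathbf C/G,\qquad\widehat{\boldsymbol\Sigma}=\frac1T\sum_{t=1}^T\mathbf y_t\mathbf y_t'.$$
Although $\widehat{\boldsymbol\Sigma}$ is unobserved, $\mathbf H_1\widehat{\boldsymbol\Sigma}\mathbf H_2$ can be computed from the averages. Define
$$\|\mathbf Z\|_{1,2}^2=\sum_i\Big(\sum_j|z_{ij}|\Big)^2,$$
which is the exclusive LASSO penalty of Zhou et al. (2010), and set
$$\kappa_1=(1+2\sqrt d)\kappa,\qquad c_d=1+4\sqrt{d+1},\qquad\lambda=\frac1{64\kappa^2c_d^2(2d+1)}.$$
Starting from $\boldsymbol\Theta_0=\mathbf I$, repeat the following steps for $s=0,1,\dots$

**STEP 1.** With $\boldsymbol\Sigma_s=\boldsymbol\Theta_s^{-1}$, compute
$$\boldsymbol\Psi_s=\boldsymbol\Sigma_s+\mathbf H_1(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_s)\mathbf H_2.\tag{3.1}$$

**STEP 2.** Solve, over symmetric matrices,
$$\boldsymbol\Omega_s=\arg\max_{\mathbf I\preceq\boldsymbol\Omega\preceq\kappa\mathbf I}\Big\{\ln|\boldsymbol\Omega|-\mathrm{Tr}(\boldsymbol\Psi_s\boldsymbol\Omega)-\lambda\|\boldsymbol\Omega-\boldsymbol\Theta_s\|_{1,2}^2\Big\}.\tag{3.2}$$

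**STEP 3.** In each row of $\boldsymbol\Omega_s$, mark the $d$ off-diagonal elements of largest absolute value. Retain a pair $\{i,j\}$ if it is marked in both rows. Consider the symmetric matrices with eigenvalues in $[1,\kappa_1]$ whose off-diagonal elements vanish outside the retained pairs. Let $\boldsymbol\Theta_{s+1}$ be the one nearest to $\boldsymbol\Omega_s$ in the Frobenius norm.

**THEOREM 3.1. (CONSISTENCY)** *Let $G\le N$ and $T\ge\ln N$. Suppose that one of the following holds.*

*(a) $\mathcal P_0$ consists of one matrix in $\mathcal P$, chosen before the classifications are drawn, and $G\ge K\sqrt{N\ln N}$.*

*(b) $\mathcal P_0=\mathcal P$ and $G\ge KN^\alpha\ln^8N$.*

*(c) $\mathcal P_0=\{\boldsymbol\Theta\in\mathcal P:\max_i\sum_j|\sigma_{ij}|\le\Lambda\}$, for a fixed $\Lambda$, and $G\ge K\sqrt N\ln^8N$.*

*Then, with probability at least $1-1/N$, the classifications have the following property. For every $\boldsymbol\Theta\in\mathcal P_0$, with probability at least $1-1/N$ over the sample,*
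$$\|\boldsymbol\Theta_s-\boldsymbol\Theta\|_F\le K\sqrt N\Big(2^{-s}+\frac NG\sqrt{\frac{\ln N}T}\Big)\quad\text{for all }s\ge0.\tag{3.3}$$
*If $\widehat{\boldsymbol\Sigma}$ is replaced by $\boldsymbol\Sigma$ in (3.1), then (3.3) holds without the second term.*

**THEOREM 3.2. (OPTIMALITY)** *Let $\mathbf A$ be any $G\times N$ matrix with $1\le G\le N$, either fixed or drawn independently of the sample. For every estimator $\widehat{\boldsymbol\Theta}$ based on $\mathbf A$ and $\mathbf A\mathbf y_1,\dots,\mathbf A\mathbf y_T$, there is $\boldsymbol\Theta\in\mathcal P$, with at most one link per unit, such that with probability at least $1/2$,*
$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F\ge c\sqrt N\min\Big\{1,\frac NG\sqrt{\frac{\ln N}T}\Big\}.\tag{3.4}$$
*If $G^2\ln(2+T/N)\le cN\ln N$, the right-hand side can be replaced by $c\sqrt N$.*

After $\lceil\log_2T\rceil$ rounds, (3.3) matches (3.4), since the error is always $O(\sqrt N)$. Hence no choice of $G$ aggregation weights improves on random block averages by more than a constant factor. The networks used to prove Theorem 3.2 belong to the class in (c) whenever $\Lambda\ge1$.

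The condition on $G$ in (a) is also of the right order. Suppose that $x=N\ln N/G^2\to\infty$ and $T\approx Nx^2$. The rate in (3.3) is then $o(\sqrt N)$, whereas the last statement of Theorem 3.2 shows that no estimator achieves this.

Each round consists of matrix operations and two convex programmes in $O(N^2)$ variables, so the procedure runs in polynomial time. Both objectives are strongly convex or strongly concave. A feasible solution with objective gap $\zeta$ therefore adds only $O(\sqrt\zeta)$ to (3.3). No irrepresentability or diagonal dominance condition is needed.

### 3.1. Case of few classifications with many blocks

Published data typically involve few classifications, each with many blocks. When the network does not depend on the classifications, this case admits a simpler treatment. It combines the count sketch of Charikar et al. (2004) and Pagh (2013) with a variant of the estimator of Cai et al. (2011).

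Fix $\epsilon\in(0,1/2)$. Let each classification assign the units independently and uniformly to $m$ blocks, and let $M=N/m$. Given a classification, let $\mathbf a_i$ have elements $1$ on the block of unit $i$ and $-1/(m-1)$ elsewhere. Then $\mathbf a_i'\mathbf y_t$ is a function of the block averages.

Start from $\boldsymbol\Sigma_0=\mathbf I$. In round $s$, take $2\lceil4/\epsilon\rceil+1$ pairs of classifications not used before, and write $\mathbf a_i$ and $\mathbf b_j$ for the vectors belonging to the two members of a pair.

**STEP 1.** Form $\boldsymbol\Psi_s$ by adding to the $(i,j)$th element of $\boldsymbol\Sigma_s$ the median, over the pairs, of $\mathbf a_i'(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_s)\mathbf b_j$.

**STEP 2.** For each $i$, minimize $\|\boldsymbol\Psi_s\boldsymbol\omega-\mathbf e_i\|_\infty$ subject to $\|\boldsymbol\omega\|_1\le\kappa\sqrt{d+1}$. Let $\boldsymbol\Omega_s$ be the symmetric part of the matrix with these solutions as columns.

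**STEP 3.** Retain pairs as before, and obtain $\boldsymbol\Theta_{s+1}$ by setting the other off-diagonal elements of $\boldsymbol\Omega_s$ to zero. Obtain $\boldsymbol\Sigma_{s+1}$ by truncating its eigenvalues to $[1,\kappa]$ and inverting.

**THEOREM 3.3. (SPARSISTENCY)** *Fix $\epsilon$ and the number of rounds $s\ge1$, so that the number of classifications is fixed. Let $\boldsymbol\Theta\in\mathcal P$ be chosen before they are drawn, and suppose that $\ln N\le M\le N^{1/2-\epsilon}$ and $T\ge\ln N$. With probability at least $1-1/N$,*
$$\|\boldsymbol\Theta_s-\boldsymbol\Theta\|\le\delta_{NT}:=K\Big(M\sqrt{\frac{\ln N}T}+N^{-s\epsilon/2}\Big).\tag{3.5}$$
*On this event, if all non-zero elements of $\boldsymbol\Theta$ exceed $2\delta_{NT}$ in absolute value, thresholding $\boldsymbol\Theta_s$ at $\delta_{NT}$ recovers the set of links exactly.*

## 4. CONCLUDING REMARKS

Block averages can determine a sparse network that has no block-wise structure. For bounded degree and bounded condition number, the number of averages required is $N^\alpha$, up to a logarithmic factor, and the network can then be estimated at the optimal rate in polynomial time. The cost of aggregation is paid in the time dimension: the average squared error per unit can vanish only if $T$ is large relative to $(N/G)^2\ln N$. For short panels of heavily aggregated data, a restriction such as block-wise dependence therefore remains necessary.

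Several questions are left open. We have not determined the logarithmic factor in (2.3), or the dependence of the constants on a growing degree. Our upper bounds use random classifications and do not certify a given administrative one. The constants are conservative, and we have not examined small-sample performance.

## APPENDIX

Matrices and vectors are no longer set in bold. We write $\langle E,Z\rangle=\mathrm{Tr}(E'Z)$, and $\Pi_S$ for the diagonal projection on a set $S$ of units.

### Networks with a hidden unit

**Proof of Theorem 2.1:** Put $b=d-1$ and $\rho=q/\sqrt b=b^{-(1/2+\eta)}$.

*Weighted forests.* Take a forest on the units with degrees at most $d$ and edge weights $\rho_e\in[-\rho,\rho]$. Let $R_{uv}$ be the product of the weights along the path from $u$ to $v$, with $R_{uu}=1$ and $R_{uv}=0$ if there is no path. This is the correlation matrix of a Gaussian Markov forest. Its inverse has diagonal elements $1+\sum_{e\ni u}\rho_e^2/(1-\rho_e^2)$, elements $-\rho_e/(1-\rho_e^2)$ on the edges, and zeros elsewhere.

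Let $W$ be the adjacency operator of the infinite $d$-regular tree, whose norm is $2\sqrt b$ (Kesten, 1959). The operators
$$O_\pm=\frac{(1+b\rho^2)I\pm\rho W}{1-\rho^2}$$
have spectra between $(1-q)^2/(1-\rho^2)$ and $(1+q)^2/(1-\rho^2)$. The kernel $\rho^{\mathrm{dist}(u,v)}$ has square-summable columns, and direct multiplication shows that it is the kernel of $O_-^{-1}$.

Embed each component of the forest in the infinite tree. The elements of $R$ are then dominated in absolute value by those of $O_-^{-1}$, and the elements of $R^{-1}$ by those of $O_+$. The same holds for the norms. Since $(1+q)^2/(1-q)^2=\kappa$,
$$\frac{1-\rho^2}{(1-q)^2}R^{-1}\in\mathcal P.\tag{A.1}$$

*The shape of the tree.* Let $n=\lfloor N/3\rfloor$, $p=1/(1/2+\eta)<2$ and $\varepsilon=c_1n^{-\eta}$, with $c_1\le1$. For $j\le n$, let $\ell_j$ be the largest integer with $\rho^{\ell_j}\ge\varepsilon/\sqrt j$. Because $\rho^p=1/b$ and $\eta p=1-p/2$,
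$$\sum_{j\le n}b^{-\ell_j}\le b\varepsilon^p\sum_{j\le n}j^{-p/2}\le\frac{bc_1^p}{1-p/2}\le1$$
for small $c_1$. By Kraft's theorem (Cover and Thomas, 2006, Chapter 5), there is a rooted tree with at most $b$ children per vertex whose $j$th leaf has depth $\ell_j$. Contract the vertices that have exactly one child. The resulting tree has at most $n-1$ internal vertices, and its $j$th leaf has depth at most $\ell_j$.

*Placing the units.* We may assume that $A$ has full row rank $G\le n/2$. Write $A_u$ for its $u$th column. As in work on subset selection (see Avron and Boutsidis, 2013), choose a set $L$ of $n$ columns that maximizes $\det(A_LA_L')$. For $u\notin L$, put $\tau_u=A_u'(A_LA_L')^{-1}A_u$.

Adding column $u$ multiplies the determinant by $1+\tau_u$. The $n+1$ leverages then sum to $G$, so deleting the column with the smallest leverage multiplies it by at least $1-G/(n+1)$. Maximality gives
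$$\tau_u\le\frac G{n+1-G}\le\frac{2G}n.$$

Place the internal vertices on distinct units outside $L$. Let $z_u=\pm\rho^{\mathrm{depth}(u)}$ on these units, with independent random signs, and let $z_u=0$ elsewhere. Define $x=-A_L'(A_LA_L')^{-1}Az$, regarded as a vector supported on $L$. Then $A(z+x)=0$ and
$$E\|x\|^2=\sum_uz_u^2\tau_u\le\frac{2G}n\sum_{h\ge0}b^h\rho^{2h}=\frac{2G}{n(1-q^2)}\le\varepsilon^2,$$
by the assumption on $G$. Fix signs for which $\|x\|\le\varepsilon$. After reversing all of them if necessary, $z$ equals $1$ at the root.

Place the unit with the $j$th largest $|x_u|$ at leaf $j$. For that unit, $|x_u|\le\varepsilon/\sqrt j\le\rho^{\mathrm{depth}(u)}$. Put $v=z+x$, and give each edge the weight $v_{\text{child}}/v_{\text{parent}}$, which lies in $[-\rho,\rho]$. Let $i$ be the root, and leave the set $J$ of remaining units isolated. Then $Re_i=v$ and $Av=0$. With $\Theta$ given by (A.1), this proves (a).

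For $j\in J$, join $i$ to $j$ with weight $\rho$. The result is again a forest with degrees at most $d$, and its correlation matrix is
$$R^{(j)}=R+\rho(ve_j'+e_jv').$$
Hence $AR^{(j)}A'=ARA'$. The corresponding matrix (A.1) has $(i,j)$th element $-\rho/(1-q)^2$, which proves (b). □

### One round of the procedure

Let $\mathcal Q$ be defined as $\mathcal P$, with $\kappa_1$ in place of $\kappa$. All iterates of the first procedure in Section 3 belong to $\mathcal Q$. For a square matrix $E$, define
$$\|E\|_\diamond=\max_\pi\Big(\sum_iE_{i\pi(i)}^2\Big)^{1/2},$$
where $\pi$ ranges over permutations. This norm is invariant under transposition, and is at most $\min\{\|E\|_F,\sqrt N\|E\|_\infty\}$.

**LEMMA A.1.** *Let $\Theta\in\mathcal P$ and $\Theta_s\in\mathcal Q$. For any matrix $\Psi_s$, Steps 2 and 3 of that procedure give*
$$\|\Theta_{s+1}-\Theta\|_F\le\tfrac14\|\Theta_s-\Theta\|_F+K_0\|\Psi_s-\Sigma\|_\diamond,\qquad K_0=2\kappa c_d/\sqrt\lambda.$$

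**Proof:** Let $E=\Psi_s-\Sigma$ and $\varepsilon=\|E\|_\diamond$. Select an element of $E$ of largest absolute value, delete its row and column, and repeat. Let $f_i$ and $g_j$ be the absolute values selected in row $i$ and in column $j$. Then $|E_{ij}|\le f_i+g_j$ and $\|f\|=\|g\|\le\varepsilon$. By the Cauchy–Schwarz inequality, $|\mathrm{Tr}(EZ)|\le2\varepsilon\|Z\|_{1,2}$ for every symmetric $Z$.

The function $\mathrm{Tr}(\Sigma\Omega)-\ln|\Omega|$ has zero gradient at $\Theta$ and is $\kappa^{-2}$-strongly convex on the feasible set of (3.2). Put $u=\|\Omega_s-\Theta_s\|_{1,2}$ and $v=\|\Theta-\Theta_s\|_{1,2}$. Comparing the objective at $\Omega_s$ and at $\Theta$ gives
$$\frac{\|\Omega_s-\Theta\|_F^2}{2\kappa^2}\le2\varepsilon(u+v)-\lambda u^2+\lambda v^2\le\frac{2\varepsilon^2}\lambda+2\lambda v^2.$$
The rows of $\Theta-\Theta_s$ have at most $2d+1$ non-zero elements, so
$$\|\Omega_s-\Theta\|_F\le2\kappa\Big(\varepsilon/\sqrt\lambda+\sqrt{\lambda(2d+1)}\,\|\Theta_s-\Theta\|_F\Big).\tag{A.2}$$

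In each row, there are at least as many marked non-neighbours as unmarked true neighbours, and the elements of $\Omega_s$ at the former are at least as large in absolute value. The unmarked off-diagonal part of a row of $\Theta$ therefore has norm at most $\sqrt2$ times that of the same row of $\Omega_s-\Theta$. Let $F$ be the off-diagonal part of $\Theta$ outside the retained pairs. By symmetry, $\|F\|_F\le2\|\Omega_s-\Theta\|_F$.

Put $\Theta^\circ=\Theta-F+\mathrm{diag}(\sum_j|F_{ij}|)$. The matrix $\Theta^\circ-\Theta$ is diagonally dominant, hence positive semi-definite, and has norm at most $2\sqrt d\,\kappa$. Thus $\Theta^\circ$ is feasible in Step 3. Also, $\|\Theta^\circ-\Theta\|_F\le\sqrt{d+1}\|F\|_F$. Projection on a convex set does not increase distances, so
$$\|\Theta_{s+1}-\Theta\|_F\le\|\Omega_s-\Theta^\circ\|_F+\|\Theta^\circ-\Theta\|_F\le c_d\|\Omega_s-\Theta\|_F.$$
Combine this with (A.2) and the definition of $\lambda$. □

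### The error caused by aggregation

Define $\mathcal E(X)=H_1XH_2-X$. The main step in the proof of Theorem 3.1 is the following.

**PROPOSITION A.1.** *Fix $\delta>0$. If the constant in the condition on $G$ in Theorem 3.1 is large enough, then with probability at least $1-1/(2N)$,*
$$\|\mathcal E(\Theta^{-1}-\Theta_*^{-1})\|_\diamond\le\delta\|\Theta-\Theta_*\|_F\quad\text{for all }\Theta\in\mathcal P_0,\ \Theta_*\in\mathcal Q.$$

We first collect the tools. If $J$ is a fixed matrix with $N$ rows and rank at most $r$, then for $u\ge0$,
$$P\big(\|CJ\|>K\|J\|(\sqrt G+\sqrt r+u)\big)\le e^{-u^2}.\tag{A.3}$$
This follows from Hoeffding's inequality and nets of the two unit spheres; see Vershynin (2018, Section 4.4).

For a finite set $\mathcal Y$ of matrices with $N$ rows, let $\mathcal N(\mathcal Y,u)$ be its covering number in the spectral norm, and put
$$\Gamma(\mathcal Y)=\sqrt{\ln N}\max_{Y\in\mathcal Y}\|Y\|+\int_0^\infty\sqrt{\ln\mathcal N(\mathcal Y,u)}\,du.$$
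Products of covers show that $\Gamma(\mathcal Y_1+\mathcal Y_2)\le2\Gamma(\mathcal Y_1)+2\Gamma(\mathcal Y_2)$.

We use Theorem 3.1 of Krahmer et al. (2014) in the following form. Let a set of matrices $Y$ have spectral radius of the set $a=\max\|Y\|$, Frobenius radius $f=\max\|Y\|_F$, and entropy integral $\gamma$ as above. If $\xi$ is a vector of independent signs, then for $u\ge1$, with probability at least $1-2e^{-u}$,
$$\max_Y\big|\|Y\xi\|^2-\|Y\|_F^2\big|\lesssim(\gamma+a\sqrt u)(\gamma+f)+a^2u.$$
Applying this to the matrices $I_G\otimes Y'$ shows that, with probability at least $1-2N^{-3}$,
$$\max_{Y\in\mathcal Y}\big|\|BY\|_F^2-G\|Y\|_F^2\big|\lesssim\Gamma(\mathcal Y)\Big(\Gamma(\mathcal Y)+\sqrt G\max_{Y\in\mathcal Y}\|Y\|_F\Big).\tag{A.4}$$

For each permutation $\pi$, take a $1/2$-net, closed under change of sign, of the matrices of unit Frobenius norm supported on the positions $(i,\pi(i))$. Let $\mathcal Z$ be the union of these nets. Then $\ln|\mathcal Z|\lesssim N\ln N$ and $\|E\|_\diamond\le2\max_{Z\in\mathcal Z}\langle E,Z\rangle$.

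**LEMMA A.2.** *Let $\mathcal X$ be a non-random finite set of $N\times N$ matrices with $\|X\|_F\lesssim1$, and put*
$$\delta_{\mathcal X}=\frac{\Gamma(\mathcal X)+\Gamma(\mathcal Z)}{\sqrt G}+\frac{\Gamma(\mathcal XC')+\Gamma(\mathcal ZC')}G.$$
*Outside an event of probability at most $4N^{-3}$, if $\delta_{\mathcal X}\le1$ then $\max_{X\in\mathcal X}\|\mathcal E(X)\|_\diamond\lesssim\delta_{\mathcal X}$.*

**Proof:** Let $Y$ range over $\mathcal X+\mathcal Z$. Apply (A.4), with $C$ in place of $B$, to the transposes of these matrices. This gives $|\|YC'\|_F^2-G\|Y\|_F^2|\lesssim\delta_{\mathcal X}G$, and in particular $\|YC'\|_F\lesssim\sqrt G$. Next, condition on $C$ and apply (A.4) to the matrices $YC'$. Together, the two bounds give
$$\big|G^{-2}\|BYC'\|_F^2-\|Y\|_F^2\big|\lesssim\delta_{\mathcal X}.$$
Subtract the cases $Y=X+Z$ and $Y=X-Z$, and use $G^{-2}\langle BXC',BZC'\rangle=\langle H_1XH_2,Z\rangle$. □

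**LEMMA A.3.** *Let $\Theta\in\mathcal P$, let $1\le r\le k$ be integers, and let $|S|\le2r$. There is a set $S^+$ with $|S^+|\le6k$ such that*
$$\|(I-\Pi_{S^+})\Sigma\Pi_S\|\le2(r/k)^\eta.$$
*If the absolute row sums of $\Sigma$ are at most $\Lambda$, the bound can be replaced by $\Lambda\sqrt{2r/k}$.*

**Proof:** The first part is the argument of Demko et al. (1984). A rescaled Chebyshev polynomial $g$ of degree $h+1$ satisfies $g(0)=1$ and $|g|\le2q^{h+1}$ on $[1,\kappa]$. Thus $p(x)=(1-g(x))/x$ has degree $h$ and $\|\Sigma-p(\Theta)\|\le2q^{h+1}$. The non-zero rows of $p(\Theta)\Pi_S$ lie in the set $S^+$ of units within distance $h$ of $S$, and $|S^+|\le3|S|(d-1)^h$. Take $h=\lfloor\ln(k/r)/\ln(d-1)\rfloor$.

For the second part, let $S^+$ index the $\min(k,N)$ rows of $\Sigma\Pi_S$ with the largest absolute sums. The remaining rows have absolute sums at most $2r\Lambda/k$, and the columns have absolute sums at most $\Lambda$. The spectral norm is at most the geometric mean of these two bounds. □

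**Proof of Proposition A.1:**

*(i) Reduction to a finite set.* For $\Theta_*\ne\Theta$, put
$$\Sigma_*=\Theta_*^{-1},\qquad\tau=\|\Theta_*-\Theta\|_F,\qquad D=(\Theta_*-\Theta)/\tau.$$
We must bound $\|\mathcal E(X)\|_\diamond$ for
$$X=(\Sigma-\Sigma_*)/\tau=\Sigma_*D\Sigma.$$
There are at most $N^{KN}$ pairs of graphs. For each pair, the triples $(\Theta,\Theta_*,D)$ lie in a ball of radius $K\sqrt N$ in a space of dimension at most $KN$. Hence the set of triples has a subset of size at most $N^{KN}$ that is $N^{-5}$-dense in the Frobenius norm. The matrix $X$ is Lipschitz in the triple, and $\|H_1\|,\|H_2\|\le N$. Restricting to this subset therefore changes the supremum by $O(N^{-3})$. We make this restriction from now on.

*(ii) Layers.* Let $\bar r$ be the smallest power of two that is at least $(4d+2)N$. The indices $r,r',k,l$ below are powers of two not exceeding $\bar r$.

Call a matrix $F$ *$k$-flat* if it has at most $4d+2$ non-zero elements in each row and column, $\|F\|_F\lesssim1$ and $\|F\|_\infty\lesssim k^{-1/2}$. Rank its non-zero elements by absolute value. Let $F_k$ contain the first $k$ and, for $r>k$, let $F_r$ contain those with ranks in $(r/2,r]$. The elements of $F_r$ are $O(r^{-1/2})$, so
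$$F=\sum_{r\ge k}F_r,\qquad\|F_r\|\lesssim r^{-1/2},\qquad F_r=\Pi_{S_r}F_r\Pi_{S_r},\qquad|S_r|\le2r,\tag{A.5}$$
where $S_r$ is the set of row and column indices occurring in $F_r$. In particular, $\|F\|\lesssim k^{-1/2}$.

For a triple, let $r_0$ be the largest power of two not exceeding $\max\{1,\tau^2/\kappa_1^2\}$. Since $\|\Theta_*-\Theta\|\le\kappa_1$, we have $r_0\le N$ and $\tau\lesssim\sqrt{r_0}$, and $D$ is $r_0$-flat. Write $D=\sum_{r\ge r_0}D_r$ as in (A.5).

For $k\ge r_0$, the *$k$-record* of the triple consists of $r_0$, the positions of the first $k$ elements of $D$ in order, and their values and $\tau$ rounded to multiples of $N^{-5}$. There are at most $N^{Kk}$ records. If a second triple, marked by tildes, has the same $k$-record, then $D-\tilde D$ is $k$-flat.

We use the following consequence of the definition of $\Gamma$. Suppose that $\ln|\mathcal Y|\lesssim N\ln N$ and that, for each $k\ge r_0$, the set $\mathcal Y$ splits into at most $N^{Kk}$ parts of diameter at most $\varepsilon_k$. Suppose also that $\varepsilon_k$ is decreasing and $\max\|Y\|\le\varepsilon_{r_0}$. Splitting the entropy integral at the points $\varepsilon_k$ gives
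$$\Gamma(\mathcal Y)\lesssim\sqrt{\ln N}\sum_{k\ge r_0}\sqrt k\,\varepsilon_k.\tag{A.6}$$

*(iii) Case (a).* Here $\Sigma$ is fixed. There are at most $\exp\{Kr\ln(e\bar r/r)\}$ sets of size at most $2r$. By (A.3), with probability $1-O(N^{-3})$,
$$\|\Pi_S\Sigma C'\|\lesssim\sqrt G+\sqrt{r\ln(e\bar r/r)}\quad\text{for all }r\text{ and all }|S|\le2r.$$
Sum over the layers in (A.5), using $\sqrt{\ln(ex)}\lesssim x^{1/4}$ for $x\ge1$. Every $k$-flat $F$ then satisfies
$$\|F\Sigma C'\|\lesssim w_k:=\sqrt{G/k}+(N/k)^{1/4}.\tag{A.7}$$

Let $\mathcal X$ be the set of matrices $X$ with a given value of $r_0$. For two triples with the same $k$-record,
$$X-\tilde X=\Sigma_*(D-\tilde D)\Sigma+(\Sigma_*-\tilde\Sigma_*)\tilde D\Sigma,\qquad\|\Sigma_*-\tilde\Sigma_*\|\le\|\tau D-\tilde\tau\tilde D\|\lesssim\sqrt{r_0/k}.$$
It follows that
$$\|X-\tilde X\|\lesssim k^{-1/2},\qquad\|(X-\tilde X)C'\|\lesssim w_k+\sqrt{r_0/k}\,w_{r_0}\lesssim w_k.$$
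Also, $\|X\|\lesssim r_0^{-1/2}$ and $\|XC'\|\lesssim w_{r_0}$. By (A.6),
$$\Gamma(\mathcal X)\lesssim\ln^{3/2}N,\qquad\Gamma(\mathcal XC')\lesssim\sqrt G\ln^{3/2}N+\sqrt{N\ln N}.\tag{A.8}$$

The elements of $\mathcal Z$ are $1$-flat. The same argument, with identity matrices in place of $\Sigma$ and $\Sigma_*$, proves (A.8) for $\mathcal Z$. Thus $\delta_{\mathcal X}$ can be made smaller than any given constant by taking $G\ge K\sqrt{N\ln N}$ with $K$ large. Lemma A.2 and a union bound over the $O(\ln N)$ values of $r_0$ prove case (a).

*(iv) Cases (b) and (c): covering the factors.* Put $\beta=\min\{\eta,1/4\}$ in case (b) and $\beta=1/4$ in case (c). In both cases, the assumption is $G\ge KN^{1-2\beta}\ln^8N$. Write
$$X=\sum_{r\ge r_0}r^{-1/2}L_rV_r',\qquad L_r=\sqrt r\,\Sigma_*D_r,\qquad V_r=\Sigma\Pi_{S_r}.\tag{A.9}$$
Both factors have norm $O(1)$ and rank at most $2r$.

Enlarge the $k$-record as follows. For each $r'$ with $r_0\le r'\le k$, include the set $S_{r'}^+$ given by Lemma A.3. Include also the positions and rounded values of the non-zero elements in the columns of $\Theta$ that this set indexes. There are at most $\exp(Kk\ln^2N)$ enlarged records.

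Take two triples with the same enlarged record. In the identity
$$(\tilde\Sigma-\Sigma)\Pi_{S_{r'}}=\tilde\Sigma(\Theta-\tilde\Theta)\big\{\Pi_{S_{r'}^+}+(I-\Pi_{S_{r'}^+})\big\}\Sigma\Pi_{S_{r'}},$$
the first term has norm $O(N^{-5})$, and Lemma A.3 bounds the second. Therefore, for $r_0\le r'\le k$,
$$\|V_{r'}-\tilde V_{r'}\|\lesssim(r'/k)^\beta,\qquad\|\Sigma D_{r'}-\tilde\Sigma\tilde D_{r'}\|\lesssim r'^{-1/2}(r'/k)^\beta.\tag{A.10}$$

The factor $L_r$ involves $\Sigma_*$, to which Lemma A.3 does not apply with the same exponent. We express it through $\Sigma$. Put $U=\tau\Sigma D$, so that $I+U=\Sigma\Theta_*$. Then
$$L_r=(I+U)^{-1}\sqrt r\,\Sigma D_r,\qquad\|(I+U)^{-1}\|=\|\Sigma_*\Theta\|\le\kappa.$$
By (A.5) and (A.10), and because $\beta<1/2$,
$$\|U-\tilde U\|\lesssim\sqrt{r_0}\Big(\sum_{r_0\le r'\le k}r'^{-1/2}(r'/k)^\beta+k^{-1/2}\Big)\lesssim(r_0/k)^\beta.$$
Since $\|(I+U)^{-1}-(I+\tilde U)^{-1}\|\le\kappa^2\|U-\tilde U\|$, we obtain
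$$\|L_r-\tilde L_r\|\lesssim(r/k)^\beta\quad\text{for }r_0\le r\le k.\tag{A.11}$$

*(v) Cases (b) and (c): conclusion.* Fix $r$ and consider all triples with $r_0\le r$. For each $k$ with $r\le k<\bar r$, choose one representative for every enlarged $k$-record. For $k=\bar r$, let each triple represent itself. Taking the first representative and then successive differences gives
$$L_r=\sum_{k\ge r}L^{(k)},\qquad V_r=\sum_{l\ge r}V^{(l)}.$$
Each $L^{(k)}$ has rank at most $4r$ and takes at most $\exp(Kk\ln^2N)$ values. By (A.11), $\|L^{(k)}\|\lesssim(r/k)^\beta$. By (A.10), the same statements hold for $V^{(l)}$, with $l$ in place of $k$.

Fix $(r,k,l)$, and let $\mathcal X$ be the non-random set of all matrices $r^{-1/2}L^{(k)}V^{(l)\prime}$. Their Frobenius norms are $O(1)$. Suppose first that $k\ge l$, so that $\ln|\mathcal X|\lesssim k\ln^2N$. By (A.3), with probability $1-O(N^{-3})$, all values of $V^{(l)}$ satisfy
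$$\|CV^{(l)}\|\lesssim(r/l)^\beta\big(\sqrt G+\sqrt l\ln N\big).$$
Bounding covering numbers by $|\mathcal X|$, we find
$$\Gamma(\mathcal X)\lesssim(k/r)^{1/2-\beta}\ln N\lesssim N^{1/2-\beta}\ln N$$
and
$$\Gamma(\mathcal XC')\lesssim\sqrt G\,(k/r)^{1/2-\beta}\ln N+r^{2\beta-1/2}(kl)^{1/2-\beta}\ln^2N\lesssim\sqrt G\,N^{1/2-\beta}\ln N+N^{1-2\beta}\ln^2N.$$
The last step uses $\beta\le1/4$. Together with (A.8) for $\mathcal Z$, Lemma A.2 gives
$$\max_{Y\in\mathcal X}\|\mathcal E(Y)\|_\diamond\lesssim\sqrt{N^{1-2\beta}/G}\,\ln N.\tag{A.12}$$
If $k<l$, transpose the matrices and exchange the roles of $B$ and $C$. Since $\mathcal E(Y)'=H_2Y'H_1-Y'$, the bound (A.12) holds again.

There are $O(\ln^3N)$ choices of $(r,k,l)$. Summing (A.12) over them shows that, with probability $1-O(N^{-3}\ln^3N)$, every $X$ in (A.9) satisfies
$$\|\mathcal E(X)\|_\diamond\lesssim\sqrt{N^{1-2\beta}/G}\,\ln^4N.$$
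This is at most $\delta/2$ when the constant in the condition on $G$ is large. □

### Remaining proofs

**Proof of Theorem 3.1:** Apply Proposition A.1 with $\delta=1/(4K_0)$. By (A.3), we may also assume that $\|B\|,\|C\|\lesssim\sqrt N$. These events concern only the classifications, and hold together with probability at least $1-1/N$. From (3.1),
$$\Psi_s-\Sigma=\mathcal E(\Sigma-\Sigma_s)+H_1(\widehat\Sigma-\Sigma)H_2.$$

The diagonal elements of $H_1$ equal one, so $\|H_1e_i\|^2\le\|H_1\|\lesssim N/G$, and likewise for $H_2$. Each element of the last term is therefore a centred average of $T$ independent products of two Gaussian variables with variances $O(N/G)$. Since $T\ge\ln N$, Bernstein's inequality and a union bound give, with probability at least $1-1/N$,
$$\|H_1(\widehat\Sigma-\Sigma)H_2\|_\diamond\le\varepsilon_T:=K\sqrt N\,\frac NG\sqrt{\frac{\ln N}T}.$$
Lemma A.1 now yields
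$$\|\Theta_{s+1}-\Theta\|_F\le\tfrac12\|\Theta_s-\Theta\|_F+K_0\varepsilon_T.$$
Iterate this, starting from $\|\Theta_0-\Theta\|_F\le\kappa\sqrt N$. With population moments, the same argument applies with $\varepsilon_T=0$. □

**Proof of Theorem 2.2:** Take classifications with the property in Theorem 3.1(b). With population moments, the iterates depend on $\Theta$ only through $B\Sigma C'$, and they converge to $\Theta$ for every $\Theta\in\mathcal P$. The corresponding block averages therefore identify $\mathcal P$, which proves the upper bound.

If $G(G+1)/2<N$, there is a non-zero diagonal matrix $F$ with $AFA'=0$. Adding a small multiple of $F$ to the covariance matrix $\frac12(1+\kappa^{-1})I$ gives two equivalent members of $\mathcal P$. Thus $G_{\min}\ge\sqrt N$. Theorem 2.1 gives $G_{\min}\ge cN^{1-2\eta}$. □

**Proof of Theorem 3.2:** We bound the probability of error under a prior that does not depend on $A$, so it suffices to treat fixed $A$. Enlarging its row space if necessary, we may assume that $AA'=I_G$.

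Let $n=\lfloor N/2\rfloor$. Match the first $n$ units to the next $n$ by a uniform random permutation $\pi$, and give the links independent random signs. Let $P$ be the signed adjacency matrix, and set
$$\Sigma=\tfrac12(1+\kappa^{-1})(I+aP),\qquad0<a\le a_0:=\min\Big\{\frac12,\frac{\kappa-1}{\kappa+1}\Big\}.$$
Then $\Theta\in\mathcal P$, and the absolute row sums of $\Sigma$ are at most one. If two permutations agree in fewer than $n/2$ places, their precision matrices are at Frobenius distance at least $a\sqrt{n/2}$. A uniform permutation agrees with a given one in at least $n/2$ places with probability at most $1/\lceil n/2\rceil!$.

Let $\mathcal I$ be the mutual information between $P$ and the data. The distance-based Fano inequality (Duchi and Wainwright, 2013) states that any estimator of $\pi$ agrees with it in at least $n/2$ places with probability at most
$$\frac{\mathcal I+\ln2}{\ln(\lceil n/2\rceil!)}.$$
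Apply this to the hypothesis nearest to $\widehat\Theta$. If $\mathcal I\le cN\ln N$, then $\|\widehat\Theta-\Theta\|_F\ge a\sqrt{n/8}$ with probability at least $1/2$.

After rescaling, the data have covariance matrix $I+aAPA'$, with eigenvalues in $[1/2,3/2]$. Because the signs are independent and $\sum_i\|A_i\|^2=G$,
$$E\|APA'\|_F^2\le\frac4n\sum_{i\le n<j\le2n}\|A_i\|^2\|A_j\|^2\le\frac{G^2}n.\tag{A.13}$$
For covariance matrices with eigenvalues in this range, the Gaussian Kullback–Leibler divergence is at most a constant times the squared Frobenius distance. Comparison with $N(0,I)$ gives $\mathcal I\lesssim Ta^2G^2/N$. Taking $a=c\min\{1,(N/G)\sqrt{\ln N/T}\}$ proves (3.4).

For the last statement, take $a=a_0$, and let $Q$ be the matrix $\sqrt T\,aAPA'$ with its elements rounded to integers. An integer-valued variable with second moment $v$ has entropy at most $K\ln(2+v)$. By (A.13) and concavity, the entropy of $Q$ is at most $KG^2\ln(2+T/N)$. Two hypotheses with the same $Q$ have aggregate covariance matrices at squared Frobenius distance at most $G^2/T$, so the mutual information conditional on $Q$ is $O(G^2)$. Hence $\mathcal I\lesssim G^2\ln(2+T/N)$, and the claim follows. □

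**Proof of Theorem 3.3:** Since $M\ge\ln N$, Chernoff's inequality shows that all blocks have size $O(M)$ with probability $1-O(N^{-2})$. On this event, $\|a_i\|^2$ and $\|b_j\|^2$ are $O(M)$. By Bernstein's inequality, with probability $1-O(N^{-2})$,
$$|a_i'(\widehat\Sigma-\Sigma)b_j|\lesssim\varepsilon_T:=M\sqrt{\ln N/T}$$
for all $i,j$ and all pairs of classifications.

Consider round $k<s$, and put $X=\Sigma-\Sigma_k$. This matrix is independent of the classifications used in that round. The $i$th element of $a_i$ is one, and the others are independent with mean zero and variance $1/(m-1)$. Conditionally on $X$, the variable $a_i'Xb_j$ thus has mean $X_{ij}$ and variance at most
$$\frac{2\|X\|^2}{m-1}+\frac{\|X\|_F^2}{(m-1)^2}\lesssim N^{-2\epsilon}\|X\|^2.$$
By Chebyshev's inequality, it deviates from its mean by more than $N^{-\epsilon/2}\|X\|$ with probability $O(N^{-\epsilon})$. The probability that a majority of the pairs do so is $O(N^{-4})$. Hence, with probability $1-O(N^{-2})$,
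$$\varepsilon_k:=\|\Psi_k-\Sigma\|_\infty\lesssim N^{-\epsilon/2}\|\Sigma-\Sigma_k\|+\varepsilon_T.$$

Let $L=\kappa\sqrt{d+1}$, which bounds the absolute row sums of $\Theta$. The vector $\Theta e_i$ is feasible in Step 2, with objective at most $L\varepsilon_k$. The solution $\omega$ therefore satisfies $\|\Sigma\omega-e_i\|_\infty\le2L\varepsilon_k$. Multiplying by $\Theta$ gives $\|\Omega_k-\Theta\|_\infty\le2L^2\varepsilon_k$.

If a true link is not retained, its element in $\Omega_k$ is no larger in absolute value than that of some non-link, so its true value is $O(\varepsilon_k)$. Thus $\Theta_{k+1}-\Theta$ is symmetric, with at most $2d+1$ non-zero elements per row, each $O(\varepsilon_k)$. Consequently, $\|\Theta_{k+1}-\Theta\|\lesssim\varepsilon_k$.

By Weyl's inequality, truncating the eigenvalues at most doubles this error, so $\|\Sigma_{k+1}-\Sigma\|\lesssim\varepsilon_k$ as well. Iterating over the fixed number of rounds proves (3.5). The statement on thresholding follows because the spectral norm bounds every element. □
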